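# A Short Termination Proof for a Randomized MaxFS Algorithm under Slow Cooling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the maximum feasible subsystem problem, MaxFS, in its homogeneous form:

> For a matrix $A\in\mathbb R^{m\times n}$ with rows of unit length, find a point $\mathbf x$ at which the largest possible number of the inequalities $A\mathbf x>\mathbf 0$ hold.

Amaldi, Belotti and Hauser [1] analyzed a randomized relaxation method for this problem, derived from Frean's thermal perceptron [5]. Their main result [1, Theorem 2] assumes unit steps and a temperature of at least $c/\log i$ at iteration $i$, where $c$ is large in terms of the data. It gives an explicit lower bound on the probability of finding an optimal point by a given time, and shows that one is found almost surely. For the pocket algorithm with ratchet [6], which has no temperature, finite termination had been proved by Muselli [9].

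The hard ingredient in [1] is a bound on the iterates that remains valid for infeasible systems. That some bound exists is the perceptron boundedness theorem [3, 8]. The explicit bound needed in [1] is imported from a separate paper of Amaldi and Hauser [2], who obtain it from gauges of intersections of cylinders (see also the account in [7, Section 2]). More recently, Czerwiński et al. [4] bounded the iterates started at the origin in terms of a different parameter, using an invariant convex hull built by induction on the dimension. Harks [7] constructed invariant polytopes for the rule that corrects an approximately most violated inequality.

We give a short proof of the termination theorem that includes the bound on the iterates and uses none of these results. There are two simplifications.

- Boundedness follows from one explicit function that no update can increase. The function is a maximum of quadratics, and the proof compares the largest of them with just two others. Its sublevel sets are intersections of cylinders, a geometric idea that belongs to [2]. Our choice of radii makes invariance a few lines of Euclidean geometry, with no induction on the dimension, compactness or gauges.
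- We keep the division into epochs from [1], but retain the violation term in the classical perceptron convergence inequality [8, 10]. One telescoping sum then controls both the length of a path to optimality and the probability of following it.

The proof also improves the constants. The factor $2^{3n/2}$ in the bound on the iterates becomes $n$, and a smaller $c$ suffices. One correction is necessary: the probability bound printed in [1] ignores the initial temperature $t_0$, and is false when $t_0$ is very large. Our bound holds for every $t_0$. It implies the printed bound under the normalization that the proof in [1] tacitly uses.

Section 2 recalls the algorithm, Section 3 contains the theorem and its proof, and Section 4 records two by-products.

## 2 The randomized thermal relaxation method

We write $\mathbf a\in A$ when $\mathbf a$ is a row of $A$, and count rows with multiplicity. Let $A_{\mathbf x}$ consist of the rows with $\mathbf a\cdot\mathbf x>0$, and let $m^*:=\max_{\mathbf x}\#A_{\mathbf x}$. A point is *optimal* if $\#A_{\mathbf x}=m^*$. An *update* replaces $\mathbf x$ by $\mathbf x+\mathbf a$ for a row with $\mathbf a\cdot\mathbf x\le0$, and its *violation* is $v:=-\mathbf a\cdot\mathbf x\ge0$. The method of [1] proposes updates at random and is less likely to accept those with a large violation.

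**Algorithm 1.** Fix temperatures $t_0\ge t_1\ge\dots>0$ and a unit vector $\mathbf x_0=\mathbf z_0$. For $i=0,1,\dots$, using fresh randomness at each step:

i) Draw a row $\mathbf a_i$ uniformly from $A$.

ii) If $v_i:=-\mathbf a_i\cdot\mathbf x_i\ge0$, then with probability $\frac{t_i}{t_0}e^{-v_i/t_i}$ set $\mathbf x_{i+1}=\mathbf x_i+\mathbf a_i$. In all other cases set $\mathbf x_{i+1}=\mathbf x_i$.

iii) Let the *ratchet vector* $\mathbf z_{i+1}$ be whichever of $\mathbf z_i$ and $\mathbf x_{i+1}$ satisfies more inequalities, keeping $\mathbf z_i$ in a tie.

Let $\tau\le\infty$ be the first index $i$ at which $\mathbf x_i$ is optimal. Then $\mathbf z_i$ is optimal exactly when $\tau\le i$.

## 3 Probabilistic termination guarantees

As in [1], fix an optimal point $\mathbf x^*$, scaled so that $\min\{\mathbf a\cdot\mathbf x^*:\mathbf a\in A_{\mathbf x^*}\}=1$. We will show that every iterate lies within a fixed distance $\sqrt\gamma$ of $\mathbf x^*$. From any such point, at most $\gamma$ updates lead to optimality. In the $j$th epoch of length $\gamma$, for $j$ large, the algorithm makes these updates with probability at least $1/(j\gamma)$.

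For a linearly independent set $S$ of rows, let $\operatorname{vol}(S)$ be the $\#S$-dimensional volume of the parallelepiped it generates, with $\operatorname{vol}(\emptyset)=1$. The condition number of [1, 2] is $\kappa(A):=\max_S 1/\operatorname{vol}(S)$. Logarithms are natural, empty products equal $1$, and a non-integer time index is rounded down.

**Theorem 2.** *Let $M\ge n\kappa(A)+1$ and $\gamma:=(M+\|\mathbf x^*\|)^2$. Suppose that the temperatures in Algorithm 1 satisfy $t_i\ge c/\log\max\{i,2\}$ for all $i\ge0$, where $c\ge\gamma/2$. Choose $r>0$ so large that*

$$\frac{mt_0}{c}\log x\le x^{1/\gamma}\qquad\text{for all }x>r.\tag{3.1}$$

*Then*

i) *for every $k\in\mathbb N$,*

$$\mathbb P[\#A_{\mathbf z_{k\gamma}}=m^*]\ \ge\ 1-\prod_{j=1+\lfloor r/\gamma\rfloor}^{k}\Big(1-\frac1{j\gamma}\Big);$$

ii) *with probability one, $\mathbf z_i$ is optimal for some finite $i$.*

**Relation to the original statement.** Theorem 2 of [1] takes $M=2\kappa(A)2^{3n/2}+1$ and $c\ge2M\gamma$. Both choices are allowed above, so its part ii) follows as printed.

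Its part i) starts the product at $j=2+\lfloor r/\gamma\rfloor$, which gives a weaker bound, and requires

$$\frac{m\log x}{\log2}<x^{1/(2\gamma)}\qquad\text{for all }x>r\tag{3.2}$$

in place of (3.1). If $t_0=c/\log2$, then (3.2) implies (3.1), so part i) follows as printed too. The same is true whenever $t_i/t_0\ge\log2/\log i$ for $i\ge2$, the inequality used in the proof in [1], because we may then increase $c$ to $t_0\log2$. For arbitrary $t_0$, (3.2) implies (3.1) once $r\ge(t_0\log2/c)^{2\gamma}$.

Some dependence on $t_0$ is unavoidable. Take the rows $\mathbf e_1,\mathbf e_2,-\mathbf e_2$ in $\mathbb R^2$ and $\mathbf x_0=-\mathbf e_1$. Optimal points have a positive first coordinate, so at least two updates are needed, one of them at an iteration $i\ge1$. Hence $\mathbb P[\tau\le k\gamma]\le k\gamma t_1/t_0$, which tends to $0$ as $t_0\to\infty$ with everything else fixed. The printed lower bound, however, is independent of $t_0$ and positive for large $k$.

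The proof of Theorem 2 rests on two deterministic lemmas. The first is the perceptron convergence argument [8, 10] with the violations retained.

**Lemma 3.** *From any $\mathbf x\in\mathbb R^n$, an optimal point can be reached by a sequence of $\ell\ge0$ updates whose violations $v^{(1)},\dots,v^{(\ell)}$ satisfy*

$$\sum_{h=1}^{\ell}\big(1+2v^{(h)}\big)\le\|\mathbf x-\mathbf x^*\|^2.$$

*Proof.* If the current point $\mathbf y$ is not optimal, some $\mathbf a\in A_{\mathbf x^*}$ has $v:=-\mathbf a\cdot\mathbf y\ge0$. Update with this row. Since $\mathbf a\cdot\mathbf x^*\ge1$,

$$\|\mathbf y+\mathbf a-\mathbf x^*\|^2=\|\mathbf y-\mathbf x^*\|^2-2v-2\,\mathbf a\cdot\mathbf x^*+1\le\|\mathbf y-\mathbf x^*\|^2-(1+2v).$$

Squared distances are nonnegative, so the process stops, and summing gives the claim. □

The second lemma bounds the iterates. For each linearly independent set $S$ of rows, including $S=\emptyset$, put

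$$\rho_S:=\frac{\#S}{\operatorname{vol}(S)},\qquad f_S(\mathbf x):=\operatorname{dist}(\mathbf x,\operatorname{span}S)^2+\rho_S^2,$$

and let $\Phi(\mathbf x):=\max_S f_S(\mathbf x)$. Since $f_\emptyset(\mathbf x)=\|\mathbf x\|^2$ and $\rho_S\le n\kappa(A)$, we have

$$\|\mathbf x\|^2\le\Phi(\mathbf x)\le\|\mathbf x\|^2+n^2\kappa(A)^2.\tag{3.3}$$

The constants $\rho_S$ are chosen so that an update can increase $f_S$ only where another term of the maximum is at least as large.

**Lemma 4.** *Let $\mathbf a\in A$ satisfy $\mathbf a\cdot\mathbf x\le0$, and let $\mathbf y=\mathbf x+\eta\mathbf a$ with $0\le\eta\le1$. Then $\Phi(\mathbf y)\le\Phi(\mathbf x)$.*

*Proof.* Among the sets with $f_S(\mathbf y)=\Phi(\mathbf y)$, take one of largest cardinality. Write $\mathbf a=\mathbf u+\mathbf w$ with $\mathbf u\in\operatorname{span}S$ and $\mathbf w\perp\operatorname{span}S$. It suffices to show that $\mathbf w\cdot\mathbf y\le0$, for then

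$$\Phi(\mathbf x)\ge f_S(\mathbf y-\eta\mathbf a)=f_S(\mathbf y)-2\eta\,\mathbf w\cdot\mathbf y+\eta^2\|\mathbf w\|^2\ge\Phi(\mathbf y).$$

Suppose that $\mathbf w\cdot\mathbf y>0$. First compare $S$ with $\emptyset$. By Pythagoras, $f_S(\mathbf y)\ge\|\mathbf y\|^2$ says that the projection of $\mathbf y$ onto $\operatorname{span}S$ has length at most $\rho_S$. Also $\mathbf a\cdot\mathbf y=\mathbf a\cdot\mathbf x+\eta\le1$. Therefore

$$0<\mathbf w\cdot\mathbf y=\mathbf a\cdot\mathbf y-\mathbf u\cdot\mathbf y\le1+\|\mathbf u\|\rho_S.\tag{3.4}$$

Next compare $S$ with $T:=S\cup\{\mathbf a\}$, which is a larger independent set because $\mathbf w\ne\mathbf 0$. We have $\operatorname{vol}(T)=\|\mathbf w\|\operatorname{vol}(S)$, and $\operatorname{vol}(S)\le1$ because the rows are unit vectors. Thus $\|\mathbf w\|\rho_T=(\#S+1)/\operatorname{vol}(S)\ge1+\rho_S$. From (3.4) and $\|\mathbf u\|^2+\|\mathbf w\|^2=1$ we get

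$$(\mathbf w\cdot\mathbf y)^2+\|\mathbf w\|^2\rho_S^2\ \le\ 1+2\|\mathbf u\|\rho_S+\rho_S^2\ \le\ (1+\rho_S)^2\ \le\ \|\mathbf w\|^2\rho_T^2.$$

Since $\operatorname{span}T$ is the orthogonal sum of $\operatorname{span}S$ and $\mathbb R\mathbf w$, it follows that

$$f_T(\mathbf y)-f_S(\mathbf y)=\rho_T^2-\rho_S^2-\frac{(\mathbf w\cdot\mathbf y)^2}{\|\mathbf w\|^2}\ge0.$$

This contradicts the choice of $S$. □

*Proof.* (Theorem 2) By Lemma 4 and (3.3), every run of the algorithm satisfies

$$\|\mathbf x_i\|^2\le\Phi(\mathbf x_i)\le\Phi(\mathbf x_0)\le1+n^2\kappa(A)^2\le M^2.$$

Hence $\|\mathbf x_i-\mathbf x^*\|^2\le\gamma$ for all $i$.

i) Fix an integer $j>r/\gamma$, and put $N:=j\gamma$ and $s:=\lfloor(j-1)\gamma\rfloor$. Then $N>r$ and $N\ge\gamma\ge4$. Condition on any one of the finitely many possible histories of iterations $0,\dots,s-1$. This fixes $\mathbf x_s$, and Lemma 3 supplies $\ell$ updates leading from $\mathbf x_s$ to an optimal point, with

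$$\sum_{h=1}^{\ell}\big(1+2v^{(h)}\big)\le\gamma.\tag{3.5}$$

In particular $s+\ell\le N$, so $t_i\ge c/\log N$ for $s\le i<s+\ell$. Given that iterations $s,\dots,s+h-2$ have made the first $h-1$ of these updates, iteration $i=s+h-1$ makes the next one with probability at least

$$\frac{t_i}{mt_0}\,e^{-v^{(h)}/t_i}\ \ge\ \frac{c}{mt_0\log N}\,N^{-v^{(h)}/c}\ \ge\ N^{-(1+2v^{(h)})/\gamma}.\tag{3.6}$$

The last step uses (3.1) and $c\ge\gamma/2$. Multiplying over $h$ and using (3.5), we find that all $\ell$ updates are made with conditional probability at least $1/N$. In that case $\tau\le N$. The event $\{\tau>(j-1)\gamma\}=\{\tau>s\}$ is determined by the history on which we conditioned, so

$$\mathbb P[\tau>j\gamma]\le\Big(1-\frac1{j\gamma}\Big)\,\mathbb P[\tau>(j-1)\gamma].$$

Applying this for $j=1+\lfloor r/\gamma\rfloor,\dots,k$ proves i).

ii) The series $\sum_j1/(j\gamma)$ diverges, so the product in i) tends to $0$ as $k\to\infty$. Hence $\mathbb P[\tau=\infty]=0$. □

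## 4 Some further consequences

Neither of the following observations is needed for Theorem 2.

**Variable step lengths.** Consider any sequence $\mathbf x_{i+1}=\mathbf x_i+\eta_i\mathbf a_i$ with $\mathbf a_i\in A$, $\mathbf a_i\cdot\mathbf x_i\le0$ and $0<\eta_i\le\bar\eta$, from an arbitrary starting point. Applying Lemma 4 and (3.3) to $\mathbf x_i/\bar\eta$ gives

$$\|\mathbf x_i\|^2\le\|\mathbf x_0\|^2+\bar\eta^2n^2\kappa(A)^2.\tag{4.1}$$

This sharpens the bound $\|\mathbf x_i\|\le2\max\{\|\mathbf x_0\|,\bar\eta(\kappa(A)2^{3n/2}+1)\}$ quoted from [2] in [1, Lemma 4].

Let $\delta\le1$ be the least nonzero distance from a row to a subspace spanned by rows. Then $\operatorname{vol}(S)\ge\delta^{n-1}$ for every independent $S$. For $\mathbf x_0=\mathbf 0$ and $\bar\eta=1$, (4.1) therefore gives $\|\mathbf x_i\|\le n/\delta^{n-1}$, compared with $(2/\delta)^{n-1}$ in [4, Theorem 2].

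**The tail of the termination time.** Under the hypotheses of Theorem 2, let $N=k\gamma$ for an integer $k\ge1$. The first inequality in (3.6) holds with this $N$ in each of the first $k$ epochs. We have $c/(mt_0\log N)\le1$, and (3.5) gives $\ell\le\gamma$ and $\sum_hv^{(h)}\le\gamma/2$. So each of these epochs succeeds with conditional probability at least $\big(c/(mt_0\log N)\big)^{\gamma}N^{-\gamma/(2c)}$, and

$$\mathbb P[\tau>N]\le\exp\left(-\frac1\gamma\Big(\frac{c}{mt_0\log N}\Big)^{\gamma}N^{1-\gamma/(2c)}\right).$$

If $c>\gamma/2$, as is the case under the hypotheses of [1], all moments of $\tau$ are therefore finite.
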